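# The Cost of Simple Encoding in Cooperative Data Exchange for General Topologies over a Fixed Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded cooperative data exchange, the $n$ clients of a connected undirected graph broadcast symbols to their neighbors until each of them knows all $k$ packets. Gonen and Langberg showed that if the initial packet sets are disjoint, then schemes without encoding come within a factor $O(\log n)$ of the optimal number of broadcasts. We determine how far this factor can be reduced by simple encodings, for indivisible packets over any fixed finite field.

For disjoint packet sets, the worst-case ratio between the best linear scheme and the optimum is $\Theta(\sqrt{\log n/\log\log n})$. The answer is the same for arbitrary encoding circuits of size polynomial in $k$. In terms of $k$, circuits of size $S$, for $k\le S\le 2^k$, lose a worst-case factor of $\Theta(k/\log S)$. When packet sets may overlap, the worst-case loss of linear schemes is $\Theta(\log n)$. In characteristic two this holds even if no client misses more than four packets. The lower bounds use no complexity assumptions. The upper bounds concern the existence of schemes, and not the time needed to design them.

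## I. Introduction

An instance of the coded cooperative data exchange problem consists of a graph $G$ on $n$ clients, a set of $k$ packets from a field $F_q$, and the subset of packets that each client holds at the start. In one round, one client sends one element of $F_q$ to all its neighbors. The aim is to deliver every packet to every client in as few rounds as possible.

El Rouayheb et al. [1] introduced the problem for the complete graph. Courtade and Wesel [2] treated general topologies through a reduction to multicast network coding. Their reduction shows that linear schemes are optimal once the field is large compared with $n$.

Our starting point is the work of Gonen and Langberg [3], in which the alphabet is given, packets are indivisible, and the encodings are unrestricted. They prove that approximating the optimum within a factor $c\log n$ is NP-hard for some $c>0$. They also design schemes from dominating sets that use no encoding. These schemes are within $O(k\log n)$ of the optimum in general, and within $O(\log n)$ when the initial sets are disjoint.

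Over a given small field, linear encoding need not be optimal. Riis [4] and Dougherty et al. [5] found multicast networks that have a binary solution but no binary linear solution. These examples show that a loss occurs, but do not determine how large it can be. Polynomial separations between linear and nonlinear codes are known for index coding, by Lubetzky and Stav [6] and Blasiak et al. [7]. They rely on receivers with different demands, whereas in data exchange every client wants everything.

### A. Our contribution

The hardness result of [3] limits the schemes that can be *found* efficiently. We ask which schemes *exist* when the clients use linear maps or small circuits. The field is fixed throughout.

In Section III we prove our main lower bound. For large $k$ and $k\le S\le q^k$, we construct an instance in which a single client holds packets, and every scheme with encoding circuits of size $S$ needs $\Omega(k/\log S)$ times the optimal number of rounds. For $S$ polynomial in $k$, this factor is $\Omega(\sqrt{\log n/\log\log n})$. The instance is a subnetwork of a combination network. It therefore also gives a multicast network that is solvable over $F_q$, but whose capacities must be multiplied by $\Omega(k/\log k)$ before it has a linear solution over $F_q$.

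In Section IV we show that these bounds are tight. In particular, for disjoint sets, linear encoding reduces the factor $O(\log n)$ of [3] to $O(\sqrt{\log n/\log\log n})$. By Section III, no encoders of size polynomial in $k$ reduce it further.

In Section V we allow the initial sets to overlap. A standard argument bounds the loss of linear schemes by $\lceil\log_q(n+1)\rceil$. We show that this is tight up to a factor that depends only on the characteristic $p$, even when each client misses at most $2p$ packets. The topology is essential here: on the complete graph, that restriction keeps the loss below a constant. Section VI concludes.

Our upper bounds transform a given optimal scheme, so they do not conflict with the hardness result of [3]. Both lower bound constructions are probabilistic, and both satisfy $k\le n$.

## II. Model Definition and Preliminaries

### A. The data exchange problem

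Let $G=(V,E)$ be a connected undirected graph with $|V|=n\ge2$. We write $N[v]$ for the set consisting of $v$ and its neighbors. The *input* is a vector $x=(x_1,\dots,x_k)\in F_q^k$. Client $v$ initially holds the packets indexed by $X_v\subseteq[k]$. Every packet is held by some client, and some client misses a packet. The instance is *disjoint* if the sets $X_v$ are pairwise disjoint.

A *scheme* is a sequence of rounds, each with a sender that is fixed in advance. The sender broadcasts one element of $F_q$, which is a function of its packets and of the symbols it has heard. At the end, every client must be able to determine $x$, for every $x$. As in [3], $NC$ denotes the least number of rounds in a scheme. Constants in asymptotic notation may depend on $q$.

### B. Restricted encodings

A scheme is *linear* if all its encoding functions are $F_q$-linear. It has *complexity $S$* if each broadcast is computed from the sender's packets and heard symbols by a circuit with at most $S$ gates. A gate is a constant or an arbitrary function $F_q^2\to F_q$. Decoding is not restricted. We denote the corresponding optima by $NC_{\rm lin}$ and $NC_S$.

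We use the linear multicast theorem [8], [9]: if an acyclic network has one source and $n$ sinks, and each sink has min-cut at least $k$, then $k$ symbols can be multicast linearly over every finite field with more than $n$ elements. The last inequality below is a standard consequence, obtained through the network of [2].

**Lemma 1.** *For $S\ge k$,*
$$NC\le NC_S\le NC_{\rm lin}\le\lceil\log_q(n+1)\rceil\cdot NC .$$

**Proof.** The first inequality is immediate. In a linear scheme, the symbols known to a sender are linear forms in $x$, and at most $k$ of them span the rest. Each broadcast therefore needs at most $k$ gates, which gives the second.

For the third, unfold an optimal scheme in time. The source has a unit edge to a vertex for each packet. Each client has a vertex for each time step. Each round has a vertex, entered by a unit edge from the current vertex of its sender. Edges of unbounded capacity lead from packets to their holders, from each client vertex to that client's next vertex, and from each round to the next vertices of the clients that hear it.

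If fewer than $k$ unit edges separated the source from the last vertex of a client, that client's view would be a function of fewer than $k$ symbols, and it could not decode. Hence there is a linear solution over $F_{q^h}$, where $h=\lceil\log_q(n+1)\rceil$. After a change of basis, the $k$ source edges carry the packets themselves. View $F_q$ as a subfield of $F_{q^h}$, and replace each round by $h$ linear rounds over $F_q$. ∎

## III. Lower Bound for a Single Source

We give random functions to a set of relays, and attach a receiver to every minimal set of relays whose functions determine the input. Random functions have no small circuits, by Shannon's counting argument [10]. This does not suffice, since a competing scheme may use entirely different functions and many more rounds. We show that any such scheme would still reveal too much about the random functions.

Throughout this section, $k$ is sufficiently large and $k\le S\le q^k$. Set
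$$t=\lceil 40\ln S\rceil,\qquad m=\lceil 2k^2q^{2k/t}\rceil,\qquad \Lambda=S^4 .$$
Note that $2k^2\le m\le q^k$. The relays are indexed by $[m]$.

### A. The relay functions

Take a circuit with $k$ inputs and $mkS$ gates. Choose a list of at most $mk$ of its wires (inputs or gate outputs), and assign each entry of the list to a relay. Let $g_u(x)$ be the sequence of values assigned to relay $u$ on input $x$. We call $g=(g_1,\dots,g_m)$ a *profile*.

**Lemma 2.** *There are at most $q^{m\Lambda}$ profiles.*

**Proof.** The number of wires is $W=k+mkS\le q^{3k}$. The number of profiles is at most $(q^{q^2}W^2)^{mkS}(mW+1)^{mk}$. Its logarithm to base $q$ is at most
$$mkS(q^2+6k)+mk(4k+1)\le12mk^2S\le m\Lambda .\qquad∎$$

A *pair* is a two-element subset of $F_q^k$. There are fewer than $q^{2k}$ pairs. A function *merges* a pair if it takes the same value on both elements. Given functions $f_1,\dots,f_m:F_q^k\to F_q$, a set $T\subseteq[m]$ is *separating* if no pair is merged by all $f_u$ with $u\in T$.

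For a profile $g$ and a pair $\mu$, let
$$A(\mu)=\{u\in[m]: g_u\text{ merges }\mu\}.$$
A *chain* consists of a profile $g$ and a sequence $(\mu_1,e_1),\dots,(\mu_J,e_J)$, where all $\mu_j$ and $e_j$ are pairs. It defines the following process. Each relay $u$ has a set $P_u\subseteq F_q^k$, initially empty. In step $j$, every $u\in A(\mu_j)$ with $e_j\not\subseteq P_u$ is *charged*, and both elements of $e_j$ are added to $P_u$. This process does not depend on the functions $f_u$.

The chain is *heavy* if each step charges at least $k^2$ relays. It is *realized* if $f_u$ merges $e_j$ whenever $u$ is charged in step $j$.

**Lemma 3.** *There are functions $f_1,\dots,f_m$ such that:*

1. *Every pair is merged by at most $0.6m$ of them.*
2. *Every minimal separating set has fewer than $4k$ elements.*
3. *Every heavy realized chain makes at most $4m\Lambda$ charges in total.*

**Proof.** Choose the functions independently and uniformly. We show that each property fails with probability $o(1)$. Regard pairs as edges on the vertex set $F_q^k$. A random function merges all edges of a fixed forest with $a$ edges with probability $q^{-a}$.

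*Property 1.* A function merges a given pair with probability $1/q\le1/2$. By Hoeffding's inequality, the failure probability is at most $q^{2k}e^{-0.02m}=o(1)$.

*Property 2.* Let $T$ be a minimal separating set. For each $u\in T$ there is a pair $e_u$ that is merged by all the other functions of $T$ but not by $f_u$. These pairs are distinct. They form a forest, because on a cycle through $e_u$ the function $f_u$ would merge all other edges, and hence also $e_u$.

If $|T|\ge h:=4k$, we obtain $h$ relays and a forest with $h$ edges, one for each relay, such that each of these functions merges the $h-1$ edges of the other relays. Such a configuration exists with probability at most
$$(mq^{2k})^hq^{-h(h-1)}\le q^{-h(k-1)}=o(1).$$

*Property 3.* Fix a heavy chain with $J$ steps and $C>4m\Lambda$ charges. Each pair charged to $u$ has an element that lies in none of the pairs charged to $u$ earlier. The pairs charged to $u$ thus form a forest. As $C\ge Jk^2$, the chain is realized with probability
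$$q^{-C}\le q^{-2m\Lambda-Jk^2/2}.$$
By Lemma 2 there are at most $q^{m\Lambda+4kJ}$ chains with $J$ steps. The failure probability is therefore at most
$$q^{-m\Lambda}\sum_{J\ge1}q^{J(4k-k^2/2)}=o(1).\qquad∎$$

### B. The instance

Fix functions as in Lemma 3. The graph has a *source*, which holds all packets and is adjacent to the $m$ relays. For every minimal separating set $T$, it also has a *receiver* adjacent exactly to the relays of $T$. Relays and receivers hold no packets. By Property 2,
$$n\le1+m+m^{4k}.\tag{1}$$

The source can broadcast $x$, after which each relay $u$ broadcasts $f_u(x)$. Every receiver then determines $x$. Hence
$$NC\le k+m\le2m.\tag{2}$$

**Lemma 4.** *In this instance, $NC_S>mk/(8t)$.*

**Proof.** Suppose that a scheme of complexity $S$ has at most $mk/(8t)$ rounds. Compose the circuits of all its rounds, including any rounds in which receivers send. This shows that the broadcasts of the relays form a profile $g$.

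For any pair $\mu$, the set $A(\mu)$ is not separating. Otherwise it would contain a minimal separating set, whose receiver would hear the same symbols on both inputs of $\mu$. We may therefore choose a pair $\varphi(\mu)$ that is merged by $f_u$ for every $u\in A(\mu)$.

Build a chain for $g$ by appending a step $(\mu,\varphi(\mu))$ as long as some such step charges at least $k^2$ relays. No $\mu$ is used twice, so the process ends. The chain is heavy and realized. By Property 3, the final sets satisfy $\sum_u|P_u|\le8m\Lambda$. By the stopping rule, for every $\mu$ the set
$$B(\mu)=\{u\in A(\mu):\varphi(\mu)\not\subseteq P_u\}$$
has fewer than $k^2$ elements.

Let $U$ be the set of relays that broadcast fewer than $k/t$ symbols and have $|P_u|\le64\Lambda$. Each condition excludes at most $m/8$ relays, so $|U|\ge3m/4$.

Consider a tuple $(u_1,\dots,u_t)\in U^t$. Its relays broadcast fewer than $k$ symbols altogether. By the pigeonhole principle, they all lie in $A(\mu)$ for some pair $\mu$. There are two cases.

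* All of them lie in $B(\mu)$. Summing over $\mu$, at most $q^{2k}k^{2t}\le(m/2)^t$ tuples are of this kind.
* Some $j$ has $\varphi(\mu)\subseteq P_{u_j}$. Then all the functions $f_{u_i}$ merge a common pair inside $P_{u_j}$. Choose $j$, then $u_j$, then this pair, and then the remaining relays. By Property 1, at most $tm(64\Lambda)^2(0.6m)^{t-1}$ tuples are of this kind.

Adding the two counts and dividing by $(3m/4)^t$ gives
$$1\le(2/3)^t+\tfrac53\cdot2^{12}\,t\,S^8\,(0.8)^t .$$
But $(0.8)^t\le S^{-8.9}$ and $S\ge k$, so the right side is below $1$ for large $k$. This is a contradiction. ∎

Combining (1), (2) and Lemma 4, we obtain the following.

**Theorem 1.** *Fix $q$. For every sufficiently large $k$ and every $S$ with $k\le S\le q^k$, there is an instance with $k$ packets, in which only one client holds packets, such that*
$$NC_{\rm lin}\ge NC_S\ge\frac{k}{16\lceil40\ln S\rceil}\cdot NC$$
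*and $\log n=O(k\log k+k^2/\log S)$.*

## IV. Matching Upper Bounds

We first match Theorem 1 for circuits of each size. We then show that, on disjoint instances, linear schemes match it for $S$ polynomial in $k$, as a function of both $k$ and $n$.

### A. Small circuits

**Lemma 5.** *If $b\ge1$ is an integer and $S\ge4q^b$, then every instance satisfies $NC_S\le\lceil k/b\rceil\cdot NC$.*

**Proof.** Split the packets into $\lceil k/b\rceil$ groups of size at most $b$. Run an optimal scheme once for each group, treating all other packets as zero. In a given round of one run, the sender has at most $q^b$ possible views.

Any function on $a$ distinct views can be computed with $4a-3$ gates. For $a=1$, use a constant. Otherwise, some test $z=\alpha$ on a single symbol $z$ splits the views into two nonempty classes. Compute the function on the two classes by induction, obtaining $F_1$ and $F_2$. Then use three gates to form $[z=\alpha]F_1+[z\ne\alpha]F_2$. ∎

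Taking $b=\lfloor\log_q(S/4)\rfloor$ and using Theorem 1 gives the full trade-off.

**Theorem 2.** *Fix $q$. For large $k$ and $k\le S\le q^k$, the worst-case value of $NC_S/NC$ over instances with $k$ packets is $\Theta(k/\log S)$.*

### B. Linear schemes for disjoint sets

Fix a disjoint instance and an optimal scheme. Let $y_\tau(x)$ be the symbol sent in round $\tau$ on input $x$. Let $T_v$ be the set of rounds whose sender lies in $N[v]$. The inequality $|T_v|\ge k$ underlies the analysis in [3]. We need a stronger statement, which follows from the cut-and-paste argument of communication complexity.

**Lemma 6.** *For every client $v$, the map $x\mapsto(y_\tau(x))_{\tau\in T_v}$ is injective. In particular, $|T_v|\ge k$.*

**Proof.** Suppose that $x$ and $x'$ have the same image. Let $z$ agree with $x'$ on $X_v$ and with $x$ elsewhere. We show by induction that $y_\tau(z)=y_\tau(x)$ for every round $\tau$.

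A sender other than $v$ has the same packets, and has heard the same symbols, under $z$ as under $x$. If the sender is $v$, then under $z$ it has heard what it hears under $x$, which is also what it hears under $x'$. Its packets are those of $x'$. So it sends $y_\tau(x')=y_\tau(x)$.

A client other than $v$ thus cannot distinguish $z$ from $x$, and so $z=x$. Then $x$ and $x'$ agree on $X_v$, so $v$ cannot distinguish them. Hence $x=x'$. ∎

We would like to replace each round by a few linear forms in $x$. However, its sender may not yet know $x$. The next lemma resolves this by growing a connected set of informed clients.

**Lemma 7.** *Let $\theta,M\ge1$ be integers. Suppose that each round $\tau$ is assigned a linear map $L_\tau:F_q^k\to F_q^M$, and that $\bigcap_{\tau\in T}\ker L_\tau=\{0\}$ for every client $v$ and every $T\subseteq T_v$ with $|T_v\setminus T|<\theta$. Then*
$$NC_{\rm lin}\le(3+M+2k/\theta)\cdot NC .$$

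**Proof.** Let $D$ be the diameter of $G$, and take every third vertex on a shortest path of length $D$. Their sets $T_v$ are disjoint, so Lemma 6 gives $kD\le3NC$. We can therefore route all packets to one client in at most $3NC$ rounds.

We maintain a set $O$ of clients that know $x$, and this client is the first to join. On joining $O$, a client broadcasts $L_\tau x$ for each round $\tau$ in which it is the sender of the optimal scheme. These broadcasts cost $M\cdot NC$ rounds in total.

While $O\ne V$, choose an edge $uv$ with $u\in O$ and $v\notin O$.

* If fewer than $\theta$ rounds of $T_v$ have their sender outside $O$, then $v$ has heard $L_\tau x$ for all the other rounds of $T_v$. It decodes linearly and joins $O$.
* Otherwise $u$ broadcasts $x$, then $v$ broadcasts $x$, and all of $N[v]\setminus O$ joins $O$.

The second case costs $2k$ rounds, and moves the senders of at least $\theta$ further rounds into $O$. It therefore occurs at most $NC/\theta$ times. ∎

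**Lemma 8.** *Every disjoint instance satisfies*
$$\frac{NC_{\rm lin}}{NC}=O\!\left(\min\left\{1+\frac{\log n}{k},\ \frac{k}{\log(k+1)}\right\}\right).$$

**Proof.** We apply Lemma 7 in two ways.

For the first bound, let $\theta=\lceil k/2\rceil$ and $M=5+\lfloor(2\log_qn)/k\rfloor$. Choose the maps $L_\tau$ independently and uniformly. For each $v$, mark $k$ rounds of $T_v$. Every set $T$ in Lemma 7 contains at least $k/2$ of these marked rounds. Take a union bound over $v$, over subsets of its marked rounds, and over nonzero vectors. The hypothesis of Lemma 7 fails with probability at most $n2^kq^kq^{-Mk/2}<1$. The resulting ratio is at most $12+(2\log_qn)/k$.

For the second bound, if $k<q^4$, use identity maps and $\theta=1$. Otherwise let
$$\theta=\lfloor\tfrac14\log_qk\rfloor,\qquad s=q^{2\theta}\le\sqrt k,\qquad M=s+\lfloor k/\theta\rfloor+1 .$$
Fix distinct inputs $z_1,\dots,z_s$, and give round $\tau$ the *color* $(y_\tau(z_1),\dots,y_\tau(z_s))\in F_q^s$. Rounds with $j$ different colors divide these inputs into at most $q^j$ classes. By Lemma 6, each $T_v$ therefore contains at least $2\theta$ colors. Every set $T$ in Lemma 7 retains at least $\theta$ of them.

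Choose an independent uniform linear map $F_q^k\to F_q^M$ for each of the $q^s$ colors, and give each round the map of its color. The probability that some $\theta$ distinct colors have a common nonzero kernel vector is at most $q^{s\theta}q^kq^{-M\theta}<1$. Lemma 7 gives a ratio of at most $4+\sqrt k+3k/\theta=O(k/\log k)$. ∎

**Theorem 3.** *Fix $q$. The worst-case value of $NC_{\rm lin}/NC$ is $\Theta(k/\log k)$ over disjoint instances with $k$ packets, and*
$$\Theta\!\left(\sqrt{\frac{\log n}{\log\log n}}\right)$$
*over disjoint instances with $n$ clients. Both statements also hold for $NC_S/NC$ with $S=k^c$, for every fixed integer $c\ge1$.*

**Proof.** The statements in terms of $k$ follow from Lemma 1, Lemma 8 and Theorem 1. For the upper bound in terms of $n$, use the second bound of Lemma 8 when $k\le\sqrt{\log n\log\log n}$, and the first bound otherwise.

For the lower bound, let $S=k^c$, and take the largest $k$ for which the right side of (1) is at most $n$. Then $\log n=O(k^2/\log k)$, so $k/\log k=\Omega(\sqrt{\log n/\log\log n})$. To reach exactly $n$ clients, attach clients without packets to the source. This affects neither (2) nor the proof of Lemma 4. ∎

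## V. Overlapping Packet Sets

We now show that, without disjointness, the factor in Lemma 1 has the right order. Let $p$ be the characteristic of $F_q$. Our nonlinear scheme computes in a field of another characteristic, as in [6]. El Rouayheb et al. [11] observed that the characteristic can affect the number of broadcasts in single-hop networks. The task here is to obtain a logarithmic loss from clients that miss only $2p$ packets.

### A. A lemma on partial concepts

Let $H$ be a family of ordered pairs $(A,B)$ of disjoint subsets of $[k]$, where $k\ge2$. We say that $H$ *shatters* $I\subseteq[k]$ if for every $J\subseteq I$, some $(A,B)\in H$ has $J\subseteq A$ and $I\setminus J\subseteq B$. The next lemma is the disambiguation bound of Alon, Hanneke, Holzman and Moran [12]. We include their argument for completeness.

**Lemma 9 ([12]).** *If $H$ shatters no set of size $r$, then there is a family $\mathcal D$ of at most $(k+1)^{r\log_2k}$ subsets of $[k]$ with the following property. For every $(A,B)\in H$, some $D\in\mathcal D$ contains $A$ and is disjoint from $B$.*

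**Proof.** Let $\sigma(H')$ be the number of sets shattered by a subfamily $H'$. Then $\sigma(H)\le k^r$, and $\sigma(H')\ge1$ if $H'$ is nonempty.

For $i\in[k]$, let $H'_1$ and $H'_2$ consist of the members of $H'$ that contain $i$ in their first and second part, respectively. A set shattered by either subfamily omits $i$ and is shattered by $H'$. If both shatter $I$, then $H'$ also shatters $I\cup\{i\}$. Hence $\sigma(H'_1)+\sigma(H'_2)\le\sigma(H')$.

Given $(A,B)\in H$, start with $H'=H$ and process $i=1,\dots,k$. Assign $i$ to the side $j\in\{1,2\}$ with the larger value of $\sigma(H'_j)$, preferring side 1 in a tie. If $(A,B)$ contains $i$ on the opposite side, record $i$, correct the assignment, and replace $H'$ by the subfamily of that opposite side. Let $D$ be the set of indices finally assigned to side 1. Then $A\subseteq D$ and $B\cap D=\emptyset$.

The member $(A,B)$ stays in $H'$, and each record at least halves $\sigma(H')$. So at most $r\log_2k$ indices are recorded. These indices determine $D$, which gives the bound. ∎

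### B. The instance

By Bertrand's postulate, there is a prime $\ell$ with $q<\ell<2q$. Note that $\ell\ne p$ and $\ell\le q^2$. Let $m=k^{2p}$, and take sets $a_1,\dots,a_m\subseteq[k]$, to be chosen below.

The graph contains a clique of $m$ *servers*, each holding all packets. Consider any $I\subseteq[k]$ and $T\subseteq[m]$ with $|I|=|T|=2p$ such that the $0/1$ matrix $([i\in a_u])_{u\in T,\,i\in I}$ is invertible over $F_\ell$. For each such choice, add a receiver that misses exactly the packets of $I$ and is adjacent exactly to the servers of $T$. Thus $n\le2k^{4p^2+2p}$.

Fix an injection $\iota:F_q\to F_\ell$. Server $u$ can broadcast $\sum_{i\in a_u}\iota(x_i)\in F_\ell$ in two rounds. Each receiver subtracts the terms it knows and solves an invertible system. Hence
$$NC\le2m.\tag{3}$$

**Lemma 10.** *If $k$ is sufficiently large in terms of $p$, the sets $a_u$ can be chosen so that $NC_{\rm lin}\ge\frac m8\log_qk$.*

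**Proof.** *Choosing the sets.* A *selector* $\varphi$ assigns to each $2p$-subset $I$ of $[k]$ a $p$-subset $\varphi(I)\subset I$. The number of selectors is at most $2^{2p\binom{k}{2p}}\le2^m$.

Let $H_\varphi$ consist of all pairs of disjoint sets $(A,B)$ for which no $2p$-set $I$ satisfies both $\varphi(I)\subseteq A$ and $I\setminus\varphi(I)\subseteq B$. By definition, $H_\varphi$ shatters no set of size $2p$. Let $\mathcal D_\varphi$ be the family given by Lemma 9.

Put $K=\lfloor k^{1/4}\rfloor$, and let $\mathcal A_\varphi$ be the family of all sets of the form
$$\bigcup_{\alpha=1}^K\ \bigcap_{\beta=1}^KD_{\alpha\beta},\qquad D_{\alpha\beta}\in\mathcal D_\varphi.\tag{4}$$
For large $k$ we have $|\mathcal A_\varphi|\le(k+1)^{2p\sqrt k\log_2k}\le2^{k/2}$.

Choose $a_1,\dots,a_m$ independently and uniformly. The probability that, for some $\varphi$, at least $m/2$ of them lie in $\mathcal A_\varphi$ is at most $2^m2^m2^{-km/4}<1$. Fix a choice for which this does not happen.

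*A linear scheme defines a selector.* In a linear scheme, the broadcasts of server $u$ are $L_ux$ for some matrix $L_u$ with $M_u$ rows. Fix a $2p$-set $I$, and let $\mathbf 1_I\in F_q^k$ be its indicator vector. Suppose that every $p$-subset of $I$ equals $a_u\cap I$ for some server $u$ with $L_u\mathbf 1_I=0$.

The indicator vectors of the $p$-subsets span $F_\ell^I$. Indeed, their differences span the vectors with coordinate sum zero, and each of them has coordinate sum $p\ne0$. So some $2p$ of these servers are the neighbors of a receiver that misses $I$. This receiver cannot distinguish the input $\mathbf 1_I$ from the input $0$, a contradiction.

There is therefore a selector $\varphi$ such that, for all $u$ and $I$,
$$a_u\cap I=\varphi(I)\ \Longrightarrow\ L_u\mathbf 1_I\ne0.\tag{5}$$

*Servers that send little.* Suppose that $M_u\le\frac14\log_qk$. Then $L_u$ has at most $K$ distinct columns. Partition $a_u$ into $A_1,\dots,A_K$, and its complement into $B_1,\dots,B_K$, so that the columns within each part are equal. Empty parts are allowed.

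We claim that $(A_\alpha,B_\beta)\in H_\varphi$ for all $\alpha$ and $\beta$. Otherwise some $I$ has $\varphi(I)\subseteq A_\alpha$ and $I\setminus\varphi(I)\subseteq B_\beta$. Then $a_u\cap I=\varphi(I)$. Moreover, $L_u\mathbf 1_I$ is the sum of $p$ copies of one column and $p$ copies of another, which is zero. This contradicts (5).

Choose $D_{\alpha\beta}\in\mathcal D_\varphi$ containing $A_\alpha$ and disjoint from $B_\beta$. The set (4) then equals $a_u$, so $a_u\in\mathcal A_\varphi$. By our choice of the sets, this is possible for fewer than $m/2$ servers. Each of the others broadcasts more than $\frac14\log_qk$ symbols. ∎

Given $n$, take the largest $k$ with $2k^{4p^2+2p}\le n$. Add clients that hold all packets and are adjacent to a single server, until there are exactly $n$ clients. Lemma 1, Lemma 10 and (3) now give the following.

**Theorem 4.** *For every prime $p$ there are $c_p>0$ and $n_p$ such that, for every power $q$ of $p$ and every $n\ge n_p$, the worst-case value of $NC_{\rm lin}/NC$ over instances with $n$ clients lies between*
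$$c_p\log_qn\qquad\text{and}\qquad\lceil\log_q(n+1)\rceil .$$
*The lower bound holds on instances in which each client misses at most $2p$ packets.*

### C. The role of the topology

Neither lower bound can be attained on the complete graph. For disjoint sets, Lemma 6 shows that $k$ uncoded broadcasts are optimal there. For overlapping sets, two standard constructions give the following.

**Lemma 11.** *If $G$ is complete and $r$ is the largest number of packets missed by a client, then*
$$NC_{\rm lin}/NC\le\min\{r+1,\ 2+\lceil\log_qn\rceil/r\}=O(\sqrt{\log n}).$$

**Proof.** We have $r\le NC$, and $r$ uncoded broadcasts give some client all the packets. This client can finish in either of two ways.

It can send $r+\lceil\log_qn\rceil$ random linear forms. These suffice with positive probability, by a union bound over the clients and over the nonzero vectors supported on their missing packets.

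Alternatively, let $\gamma_i\in F_{q^{NC}}$ represent the transcript of an optimal scheme on the $i$th unit vector. If a client misses two packets $i\ne j$, then $\gamma_i\ne\gamma_j$. The sums $\sum_i\gamma_i^hx_i$ for $0\le h<r$ thus give each client a Vandermonde system of full column rank. Sending them takes $r\cdot NC$ linear rounds. ∎

## VI. Concluding Remarks

Over a fixed field, the worst-case loss of linear data exchange is $\Theta(\sqrt{\log n/\log\log n})$ for disjoint packet sets and $\Theta(\log n)$ in general. The two lower bounds have different causes. The first applies to all encoders of size polynomial in $k$. The second is specific to linearity, since for fixed $q$ the scheme behind (3) has complexity $O(k)$.

Two questions remain. We do not know explicit instances that attain either bound. We also do not know whether circuits of size polynomial in $n$ and $k$ always come within a constant factor of $NC$. Theorem 1 does not settle this, because its instances are much larger than the circuits it rules out.
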